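\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bsc}{{\rm BSC}}
\newcommand{\bec}{{\rm BEC}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Mc}{{\cal M}}
\newcommand{\Xc}{{\cal X}}
\newcommand{\Yc}{{\cal Y}}
\newcommand{\Zc}{{\cal Z}}

\title{Extremes of the Error Exponents of Individual Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $V$ and $W$ be discrete memoryless channels with the same input alphabet, where $V$ has no zero transition probability. Let $\kappa$ be the infimum, over rates and input distributions, of the ratio of the sphere-packing exponent of $W$ to that of $V$. For $1<\lambda<\kappa$, we show that the maximal error probability of every length-$n$ code over $W$ is at most $e^{O(\log^2 n)}$ times the $\lambda$-th power of its maximal error probability over $V$. The same holds for each fixed list size, and no power above $\kappa$ is valid for all list sizes. Among binary-input symmetric channels with finite output alphabet and a given capacity, we deduce that the binary symmetric channel is strictly worse, and the erasure channel strictly better, than any other given channel, for every code whose maximal error probability over the former is below $e^{-A\log^2n}$, with $A$ depending on the channel. The best power between the two extremes is found in closed form. For long optimal codes, the order of the channels reverses within $O(\frac{\log n}{n})$ of the capacity, which confirms a crossing suggested by Guill\'en i F\`abregas, Land and Martinez.
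\end{abstract}

\section{Introduction}

Error exponents are usually attached to a channel, and describe the best code or an average code for it. In practice it is often the code that is fixed and the channel that varies. For binary-input memoryless symmetric (BIMS) channels of a given capacity, Guill\'en i F\`abregas, Land and Martinez \cite{glm} showed that Gallager's $E_0$ function, and with it the standard exponential bounds, is smallest for the binary symmetric channel (BSC) and largest for the binary erasure channel (BEC). They asked whether the actual error probability has the same extremes. Since one uncoded bit ranks the channels in the opposite order, they suggested that the order changes at some crossing rate.

The closest answer known to us comes from the more capable order of K\"orner and Marton \cite{km}. At equal capacity, the BSC is the least and the BEC the most capable BIMS channel \cite{geng}. This order extends to product channels. By Fano's inequality, replacing the BSC with another BIMS channel of the same capacity therefore multiplies the error probability of a length-$n$ code by at most $O(n)$, as noted by \c{S}a\c{s}o\u{g}lu \cite[Prop.\ 7.1]{sasoglu} (see also \cite{pfister}). The exponent of a code thus cannot decrease. The argument does not say whether it increases, or by how much, and it never decides which of the two error probabilities is the smaller.

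We study these questions for two discrete memoryless channels $V:\Xc\to\Zc$ and $W:\Xc\to\Yc$, with rows $V_x$ and $W_x$. All alphabets are finite and logarithms are natural. A code $\Cc$ of length $n\geq2$ assigns words $x(m)\in\Xc^n$, not necessarily distinct, to the messages $m$ in a finite set $\Mc$ with $|\Mc|\geq2$. Its maximal error probability with list size $L$ is
\begin{equation}
P_L(\Cc,W)\triangleq\min\max_{m\in\Mc}\Pr[\,m\text{ is not in the list}\mid m\text{ is sent}\,],
\end{equation}
where the minimum is over randomized decoders for $W^n$ that output at most $L$ messages. We write $P_e=P_1$. For a linear code over a BIMS channel, $P_e$ is the usual maximum-likelihood block error probability. The sphere-packing exponent at rate $R\geq0$ and input distribution $P$ is
\begin{equation}
\Esp(R,P,W)\triangleq\min_{\mu:\,I(P,\mu)\leq R}D(\mu\|W|P),
\end{equation}
where $\mu$ ranges over channels from $\Xc$ to $\Yc$, $I$ is mutual information and $D$ is conditional divergence \cite[Ch.\ 10]{ck}.

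In this paper, we show that when $V$ has no zero entries, a multiplicative gap between the sphere-packing exponents of $V$ and $W$ passes to every individual code. The code may have any rate and any structure, and its own exponent may be far from the sphere-packing bound. For BIMS channels, this gives strict extremes for the error probability of sufficiently reliable codes and for the reliability function at all positive rates below capacity. It also locates the crossing suggested in \cite{glm}.

\section{Feasible Pairs of Error Probabilities}

We call a channel \emph{positive} if all its transition probabilities are positive, and define
\begin{equation}
\kappa(V,W)\triangleq\sup\bigl\{\lambda\geq0:\ \Esp(R,P,W)\geq\lambda\Esp(R,P,V)\text{ for all }R\geq0\text{ and all }P\bigr\}.
\end{equation}
If $\kappa(V,W)>0$, taking $R=I(P,W)$ shows that $W$ is more capable than $V$. The following theorem gives an operational meaning to the value of $\kappa$.

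\begin{theorem}
\label{th:main}
Let $V$ be positive and let $W$ be arbitrary.
\begin{enumerate}
\item If $1<\lambda<\kappa(V,W)$, then for each $L\geq1$ there is a constant $A=A(V,W,\lambda,L)$ such that every code $\Cc$ of every length $n\geq2$ satisfies
\begin{equation}
P_L(\Cc,W)\leq e^{A\log^2n}\,P_L(\Cc,V)^\lambda.
\label{eq:main}
\end{equation}
\item If $\lambda>\kappa(V,W)$, there are a list size $L$, a number $\delta>0$ and codes $\Cc_n$ of length $n$ with $P_L(\Cc_n,W)\geq e^{\delta n}P_L(\Cc_n,V)^\lambda$ for all large $n$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}

We tilt the law of the output of $W^n$ so that the message cannot be decoded, and convert this tilt into one of $V^n$ that costs $\lambda$ times less in divergence. The change of measure is that of Haroutunian's sphere-packing argument \cite{haroutunian}. The conversion proceeds one coordinate at a time, as in the proof that the more capable order extends to products \cite{km,ck}. These two ideas only control the \emph{average} cost, which is not enough, since all decoding errors might occur on a rare event of high cost. To exclude this, we reveal to the decoder a sparse random record of the cost. A preliminary stage builds up enough equivocation to pay for that record.

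A \emph{tilt} of $W$ is a pair $(M,Y)$, where $M$ takes finitely many values, each value $m$ carries a letter $x_m\in\Xc$, and $Y$ has conditional law $\mu_m\ll W_{x_m}$. A \emph{response} to it is a tilt $(M,Z)$ of $V$, with conditional laws $\nu_m\ll V_{x_m}$, having the same law of $M$ and the same letters. We define the costs, the excess and the gain as
\begin{equation}
c(m)\triangleq D(\mu_m\|W_{x_m}),\quad c'(m)\triangleq D(\nu_m\|V_{x_m}),\quad e(m)\triangleq\lambda c'(m)-c(m),\quad G\triangleq I(M;Y)-I(M;Z),
\end{equation}
and write $e^\pm=\max(\pm e,0)$. We say that $(V,W)$ is \emph{$\lambda$-admissible} if there is a constant $K>0$ such that every tilt of $W$ has
\begin{itemize}
\item[(R1)] a response with $\EE[e^+(M)]\leq KG$, and
\item[(R2)] a response with $\EE[e(M)]\leq0$ and $G\geq0$.
\end{itemize}

We also need an elementary estimate. For each $\epsilon>0$ there is $s\in(0,\frac12]$ such that, for every row $w$ of $V$ or $W$ and every $\mu\ll w$,
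\begin{equation}
\log\EE_\mu\bigl[(\mu/w)^{\pm s}\bigr]\leq s(\epsilon\pm1)D(\mu\|w).
\label{eq:mgf}
\end{equation}
Indeed, with $r=\mu/w$ we have $r^{\pm s}\leq1\pm s\log r+s^2(\log r)^2e^{|\log r|/2}$. On the bounded range of $r$, the function $r(\log r)^2e^{|\log r|/2}$ is at most a constant times $r\log r-r+1$, whose mean under $w$ is $D(\mu\|w)$. Thus $\EE_\mu[r^{\pm s}]\leq1+(\pm s+O(s^2))D(\mu\|w)$, which gives \eqref{eq:mgf}.

The first part of the theorem follows from the next two lemmas. Lemma \ref{lem:adm} is proved in Appendix \ref{app:adm}. Lemma \ref{lem:transfer} does not need $V$ to be positive.

\begin{lemma}
\label{lem:adm}
If $V$ is positive and $1<\lambda<\kappa(V,W)$, then $(V,W)$ is $\lambda$-admissible.
\end{lemma}

\begin{lemma}
\label{lem:transfer}
If $(V,W)$ is $\lambda$-admissible and $1<\lambda'<\lambda$, then for each $L$ there is a constant $A$ such that all codes satisfy \eqref{eq:main} with $\lambda'$ in place of $\lambda$.
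\end{lemma}

\begin{IEEEproof}
Appending constant coordinates changes no error probability, so we may assume that $n$ is large. If some word is assigned to more than $L$ messages, then $P_L(\Cc,V)\geq\frac1{L+1}$ and the claim is trivial. We may thus assume that $\log|\Mc|=O(n)$, and also that $P_L(\Cc,W)=e^{-E}>0$. All implied constants are independent of $n$ and $\Cc$.

\emph{Parameters.} Choose $\epsilon>0$ with $\lambda\frac{1-\epsilon}{1+\epsilon}>\lambda'$, take $s$ from \eqref{eq:mgf}, and put $g\triangleq(1-\epsilon)\lambda-(1+\epsilon)>0$ and $\beta_1\triangleq24\lambda/g$. Choose $\eta\leq\frac12$, the reciprocal of a positive integer, such that
\begin{equation}
5\eta\beta_1\leq1,\qquad \lambda'(1+5\eta\beta_1)\leq\lambda\frac{1-\epsilon}{1+\epsilon}.
\label{eq:eta}
\end{equation}
For a large constant $\beta_2$, to be fixed last, let
\begin{equation}
t\triangleq\lceil2\log n\rceil,\qquad N\triangleq t/\eta^2,\qquad\Gamma\triangleq\beta_1E+\beta_2t^2,\qquad b\triangleq\Gamma/N\geq\beta_2\eta^2t.
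\end{equation}
An event is \emph{typical} if it has probability $1-O(n^{-2})$. By Markov's inequality, a non-negative variable of mean at most one is typically at most $e^t$.

\emph{The initial tilt.} By the minimax theorem, $e^{-E}$ is the Bayes list error probability over $W$ for some prior $f$ on $\Mc$. Let $v(m,y)=f(m)W^n(y|x(m))$, and let $v^*(y)$ be the $(L+1)$-th largest of the numbers $v(m,y)$, $m\in\Mc$. The Bayes error is the sum over $y$ of all but the $L$ largest of these numbers, so $\min\{v(m,y),v^*(y)\}$ has total mass at least $e^{-E}$. Normalize it to a law $Q$ of $(M,Y^n)$. Then $Q(m|y)\leq\frac1{L+1}$, and we have
\begin{equation}
Q(m,y)\leq e^Ef(m)W^n(y|x(m)),\qquad H(M|Y^n)\geq\log(L+1).
\label{eq:init}
\end{equation}

\emph{The conversion.} We extend $Q$ by drawing, for $k=1,\dots,n$, an output $Z_k$ and a mark $T_k\in\{-1,0,1\}$. Write
\begin{equation}
\Omega_k\triangleq(Z^k,T^k,Y_{k+1}^n),\qquad U_k\triangleq(Z^{k-1},T^{k-1},Y_{k+1}^n),
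\end{equation}
so that $\Omega_{k-1}=(U_k,Y_k)$ and $\Omega_k=(U_k,Z_k,T_k)$. Given $U_k$, the pair $(M,Y_k)$ is a tilt of $W$ with letters $x_k(m)$. We select a response to it, and denote by $\mu_k,\nu_k,c_k,c_k',e_k$ the resulting functions of $(M,U_k)$ and by $G_k$ the gain, a function of $U_k$. The rule depends on the number $N_{k-1}$ of non-zero marks in $T^{k-1}$.
\begin{itemize}
\item Stage 1, $N_{k-1}<\eta N$. Use (R1). Let $T_k=1$ with probability $e_k^+/b$, and $T_k=0$ otherwise.
\item Stage 2, $\eta N\leq N_{k-1}<N$. Use (R2). Let $T_k=\pm1$ with probability $e_k^\pm/b$, and $T_k=0$ otherwise.
\item Stage 3, $N_{k-1}=N$. Use $\nu_k=V_{x_k(M)}$ and let $T_k=0$.
\end{itemize}
The costs are bounded by channel constants, so these are probabilities when $\beta_2$ is large. Call the law of the mark $\tau_k$. Given $(M,Y^n,Z^{k-1},T^{k-1})$, we draw $Z_k\sim\nu_k$ and $T_k\sim\tau_k$ independently. Note that $N_n\leq N$. Let $S\triangleq\sum_kc_k$ and $S'\triangleq\sum_kc_k'$.

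\emph{The total excess.} Let $J_k\in\{-1,0,1\}$ be adapted to some filtration, with $\sum_kJ_k^2\leq N$, and let $\bar J_k$ be its conditional mean given the past. Since $e^{x-x^2}\leq1+x$ for $|x|\leq\frac12$, the variables $\exp\sum_k(\pm\eta(J_k-\bar J_k)-\eta^2J_k^2)$ have mean at most one. Hence, typically,
\begin{equation}
\Bigl|\sum_k(J_k-\bar J_k)\Bigr|\leq\eta N+t/\eta=2\eta N.
\end{equation}
We use this twice. For $J_k=T_k$ and the full past, $e_k\leq b\bar J_k$ in all three stages. For the marks of Stage 2 and the past of the marks alone, $\bar J_k\leq0$ by (R2), because $T^{k-1}$ is part of $U_k$. As the marks of Stage 1 add up to at most $\eta N$, we typically have $\sum_kT_k\leq3\eta N$ and
\begin{equation}
\lambda S'-S=\sum_ke_k\leq5\eta bN=5\eta\Gamma.
\label{eq:excess}
\end{equation}

\emph{The likelihood ratio.} Define
\begin{equation}
\xi\triangleq\log\frac{Q(Z^n|M)}{V^n(Z^n|x(M))},\qquad\Sigma_V\triangleq\sum_k\log\frac{\nu_k(Z_k)}{V_{x_k(M)}(Z_k)},\qquad\Sigma_W\triangleq\sum_k\log\frac{\mu_k(Y_k)}{W_{x_k(M)}(Y_k)}.
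\end{equation}
Clearly $\EE[e^{-\xi}]\leq1$. The law of all the variables is $Q(m,y)\prod_k\nu_k\tau_k$. Therefore $\EE[e^{\xi-\Sigma_V}]$ is a sum of terms $Q(m,y)Q(z|m)\prod_k\tau_k$, and summing first over the marks shows that it is at most one. Typically, then,
\begin{equation}
-t\leq\xi\leq\Sigma_V+t.
\label{eq:xi1}
\end{equation}
Next, $Q(\Omega_{k-1}|M)=Q(U_k|M)\mu_k(Y_k)$ and $Q(\Omega_k|M)\leq Q(U_k|M)\nu_k(Z_k)$. Multiplying over $k$ and using \eqref{eq:init} gives
\begin{equation}
\xi\leq E+\Sigma_V-\Sigma_W+\log\frac{f(M)}{Q(M)}+\log\frac1{Q(T^n|M,Z^n)}.
\label{eq:xi2}
\end{equation}
The first fraction has mean at most one. The mean of the second is at most the number of possible mark sequences, hence at most $(2n+1)^N$. The last two terms are thus typically at most $O(t^2)$.

By \eqref{eq:mgf} and successive conditioning, $\exp(s\Sigma_V-s(1+\epsilon)S')$ has mean at most one. For $\Sigma_W$ we reverse time. The sequence $(M,\Omega_0),(M,U_1),(M,\Omega_1),(M,U_2),\dots$ is a Markov chain. Given $(M,U_k)$ and all later terms, $Y_k$ therefore still has law $\mu_k$. Conditioning in this order shows that $\exp(-s\Sigma_W+s(1-\epsilon)S)$ has mean at most one. Inserting both facts in \eqref{eq:xi1} and \eqref{eq:xi2}, and then using \eqref{eq:excess}, we typically have
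\begin{align}
\xi&\leq(1+\epsilon)S'+O(t),\label{eq:a}\\
-t\leq\xi&\leq E+(1+\epsilon)S'-(1-\epsilon)S+O(t^2)\label{eq:b}\\
&\leq E-gS'+5\eta\Gamma+O(t^2),\label{eq:c}
\end{align}
with implied constants that do not depend on $\beta_2$. Eliminating $S'$ between \eqref{eq:a} and \eqref{eq:c} gives $\lambda\frac{1-\epsilon}{1+\epsilon}\,\xi\leq E+5\eta\Gamma+O(t^2)$. By \eqref{eq:eta}, typically
\begin{equation}
\xi\leq E/\lambda'+O(t^2),
\label{eq:cost}
\end{equation}
where the constant now depends on $\beta_2$.

\emph{Stage 3 is rare.} Inequality \eqref{eq:c} bounds $S'$, and \eqref{eq:b} then bounds $S$. For large $\beta_2$ they give
\begin{equation}
\lambda S'+S\leq\frac{2\lambda}g\bigl(E+5\eta\Gamma+O(t^2)\bigr)\leq\frac\Gamma6.
\end{equation}
Given the full past, $T_k\neq0$ with probability at most $|e_k|/b$, so $\exp(N_n-2\sum_k|e_k|/b)$ has mean at most one. Since $\sum_k|e_k|\leq\lambda S'+S$, typically $N_n\leq N/3+t<N$. Stage 3 is thus reached with probability $O(n^{-2})$.

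\emph{The equivocation.} By the chain rule,
\begin{equation}
H(M|\Omega_k)-H(M|\Omega_{k-1})=I(M;Y_k|U_k)-I(M;Z_k,T_k|U_k)\geq\EE[G_k]-H(T_k|T^{k-1}).
\label{eq:chain}
\end{equation}
We have $G_k\geq\frac bK\Pr[T_k\neq0|U_k]$ in Stage 1, $G_k\geq0$ in Stage 2, and $G_k\geq-\log|\Zc|$ in Stage 3. Stage 1 contains $\min(N_n,\eta N)\geq\eta N_n$ non-zero marks, so
\begin{equation}
\sum_k\EE[G_k]\geq\frac{b\eta}K\EE[N_n]-O(1/n).
\end{equation}
Comparing the law of $T^n$ with that of independent marks equal to each of $\pm1$ with probability $\frac1{2n^2}$, we find $H(T^n)\leq\EE[N_n]\log(2n^2)+O(1/n)$. For large $\beta_2$ we have $b\eta/K\geq\log(2n^2)$. Summing \eqref{eq:chain} and using \eqref{eq:init} now yields
\begin{equation}
H(M|Z^n)\geq H(M|\Omega_n)\geq\log(L+1)-O(1/n).
\label{eq:equiv}
\end{equation}

\emph{Conclusion.} Take the Bayes list decoder for $V^n$ and the prior $Q(m)$, and let $\delta$ be its error probability under $Q$. Fano's inequality for lists reads $H(M|Z^n)\leq h(\delta)+\log L+\delta\log|\Mc|$, where $h$ is the binary entropy. With \eqref{eq:equiv}, this gives $\delta\geq c_0/n$ for a constant $c_0>0$. The event that the decoder fails and \eqref{eq:cost} holds then has $Q$-probability at least $c_0/(2n)$. Changing measure on this event,
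\begin{equation}
P_L(\Cc,V)\geq\frac{c_0}{2n}\,e^{-E/\lambda'-O(\log^2n)},
\end{equation}
which is the claim.
\end{IEEEproof}

For the second part of Theorem \ref{th:main}, choose $P$ and $R$ with $\Esp(R,P,W)<\lambda\Esp(R,P,V)$, and let $R'>R$. We use two standard facts on list decoding with fixed $L$ \cite[Ch.\ 10]{ck}, \cite{merhav}. First, there are constant-composition codes, with compositions tending to $P$ and rates tending to $R'$, whose maximal list error probability over $V$ has exponent at least $\min_\nu\{D(\nu\|V|P)+L[I(P,\nu)-R']^+\}$. Second, the exponent of any such codes over $W$ is at most $\Esp(R,P,W)$. By compactness, the first exponent tends to $\Esp(R,P,V)$ as $L\to\infty$ and $R'\downarrow R$. This completes the proof.

\subsection{Applications}

We now turn to BIMS channels of capacity $C\in(0,\log2)$. As in \cite{glm}, we view such a channel as a finite mixture of BSCs whose index is known to the receiver. Channels that differ only by splitting outputs of equal likelihood ratio are identified. The BSC and the BEC of capacity $C$ have crossover probability $p<\frac12$ and erasure probability $h_2(p)\triangleq h(p)/\log2$. The logarithms of their Bhattacharyya parameters have the ratio
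\begin{equation}
\kappa_C\triangleq\frac{\log h_2(p)}{\log\bigl(2\sqrt{p(1-p)}\bigr)}.
\end{equation}
It tends to $1/\log2\approx1.44$ as $C\to0$, is about $1.48$ at half a bit, and tends to $2$ as $C\to\log2$.

\begin{theorem}
\label{th:bims}
Let $W$ be a BIMS channel of capacity $C\in(0,\log2)$ other than the BSC and the BEC. There are constants $\lambda>1$, $A$ and $A'$, depending only on $W$, such that every binary code $\Cc$ of length $n\geq2$ satisfies
\begin{equation}
P_e(\Cc,W)\leq e^{A\log^2n}P_e(\Cc,\bsc)^\lambda,\qquad P_e(\Cc,\bec)\leq e^{A\log^2n}P_e(\Cc,W)^\lambda,
\label{eq:bims}
\end{equation}
and, whenever $P_e(\Cc,\bsc)\leq e^{-A'\log^2n}$,
\begin{equation}
P_e(\Cc,\bec)<P_e(\Cc,W)<P_e(\Cc,\bsc).
\label{eq:order}
\end{equation}
Moreover, the bound $P_e(\Cc,\bec)\leq e^{O(\log^2n)}P_e(\Cc,\bsc)^\lambda$ holds uniformly over all codes for every $\lambda\in(1,\kappa_C)$, and for no $\lambda>\kappa_C$.
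\end{theorem}

Call two distinct BIMS channels $(V,W)$ of capacity $C$ an \emph{extremal pair} if $V$ is the BSC or $W$ is the BEC. The next two lemmas are proved in Appendices \ref{app:strict} and \ref{app:kappa}.

\begin{lemma}
\label{lem:strict}
Every extremal pair is $\lambda$-admissible for some $\lambda>1$.
\end{lemma}

\begin{lemma}
\label{lem:kappa}
$\kappa(\bsc,\bec)=\kappa_C$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:bims}]
Lemmas \ref{lem:transfer} and \ref{lem:strict} give \eqref{eq:bims}. All the error probabilities are positive, so \eqref{eq:order} follows for any $A'>A/(\lambda-1)$. Theorem \ref{th:main} and Lemma \ref{lem:kappa} give the last bound. It fails for $\lambda>\kappa_C$ because the exponent of the repetition code is minus the logarithm of the Bhattacharyya parameter.
\end{IEEEproof}

\paragraph*{Specific codes} No knowledge of the distance spectrum is needed. The order \eqref{eq:order} holds eventually along any sequence of linear codes whose block error probability over the BSC is $e^{-\omega(\log^2n)}$. Polar codes designed for the BSC at a fixed rate below $C$ are an example \cite{at}. In passing from the BSC to the BEC, every sequence of codes multiplies its exponent by at least $\kappa_C$, and the repetition code gains the least.

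\paragraph*{Reliability function} Let $P_e^*(n,R,W)$ be the least value of $P_e(\Cc,W)$ over codes of length $n$ with $\lceil e^{nR}\rceil$ messages, and let $E(R,W)\triangleq\limsup_n-\frac1n\log P_e^*(n,R,W)$. Applying Theorem \ref{th:bims} to an optimal code for the worse channel of each pair gives, for all $0<R<C$,
\begin{equation}
E(R,\bsc)<E(R,W)<E(R,\bec),\qquad E(R,\bec)\geq\kappa_CE(R,\bsc).
\end{equation}
This includes the low rates at which the classical upper and lower bounds differ. The factor $\kappa_C$ is attained as $R\to0$, where $E(R,\cdot)$ tends to minus half the logarithm of the Bhattacharyya parameter \cite{sgb}.

\paragraph*{The crossing point} The following result, proved in Appendix \ref{app:cross}, answers the question of \cite{glm} for long optimal codes.

\begin{theorem}
\label{th:cross}
Let $W$ be as in Theorem \ref{th:bims}. There are constants $A$ and $n_0$ such that, for $n\geq n_0$ and every integer $e^{nR}$ between $2$ and $2^n$,
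\begin{align}
P_e^*(n,R,\bec)<P_e^*(n,R,W)<P_e^*(n,R,\bsc)&\quad\text{if }R\leq C-A\tfrac{\log n}n,\\
P_e^*(n,R,\bec)>P_e^*(n,R,W)>P_e^*(n,R,\bsc)&\quad\text{if }R\geq C+A\tfrac{\log n}n.
\end{align}
\end{theorem}

\paragraph*{Scope} For nonlinear codes, the maximal error criterion is needed in \eqref{eq:main}. Duplicating one word of a good low-rate code makes its average error probability about $1/|\Mc|$ over both channels. One uncoded bit shows that \eqref{eq:order} needs some reliability assumption. We do not know whether $\log^2n$ can be replaced by a constant, or whether Theorem \ref{th:main} holds for every $V$ with zero entries.

\paragraph*{Connection with Alsan \cite{alsan}, Hirche \cite{hirche}, and Hassani et al.\ \cite{hassani}} Alsan and Hirche extend the single-letter extremes of \cite{glm,geng} to channels matched in other ways, for instance by their R\'enyi capacity. Hassani, Kudekar, Mondelli and Urbanke compare the exact block error probabilities of linear codes over channels with equal Bhattacharyya parameter, and find that the BEC is then the worst channel. Theorem \ref{th:bims} concerns equal capacities, where the BEC is the best channel and the gain is a power of the error probability.

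\appendices

\section{Proof of Lemma \ref{lem:adm}}
\label{app:adm}

Fix $\lambda_1$ with $\lambda<\lambda_1<\kappa(V,W)$. By the definition of $\kappa$, for all $P$ and $\mu$ there is a channel $\nu$ such that
\begin{equation}
I(P,\nu)\leq I(P,\mu),\qquad\lambda_1D(\nu\|V|P)\leq D(\mu\|W|P).
\label{eq:single}
\end{equation}
Given a tilt, let $P\times\mu$ be the law of $(x_M,Y)$. Then $I(P,\mu)\leq I(M;Y)$ by data processing, and $D(\mu\|W|P)\leq\EE[c(M)]$ by convexity. The response $\nu_m=\nu(\cdot|x_m)$ therefore satisfies (R2).

For (R1), take $s$ from \eqref{eq:mgf} with $1-\epsilon=\lambda/\lambda_1$, and let $K=\lambda_1/s$. Since $V$ is positive, Jensen's inequality and \eqref{eq:mgf} give, for any laws $\nu$ and $r$ on $\Zc$,
\begin{equation}
sD(\nu\|V_x)+(1-s)D(\nu\|r)\geq-\log\sum_zV_x(z)^sr(z)^{1-s}\geq s(1-\epsilon)D(r\|V_x).
\end{equation}
Hence $\lambda D(r\|V_x)\leq\lambda_1D(\nu\|V_x)+KD(\nu\|r)$.

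Let $q$ be the law of $Y$. For each letter $x$ that occurs in the tilt, let $\varphi_x<\infty$ be the minimum of $D(\mu_x\|W_x)+KD(\mu_x\|q)$ over $\mu_x$, and let $\mu$ be the channel formed by the minimizers. For any $P$ on these letters, take $\nu$ from \eqref{eq:single} and let $r$ be its output law. Then
\begin{equation}
\lambda\sum_xP(x)D(r\|V_x)\leq\lambda_1D(\nu\|V|P)+KI(P,\nu)\leq D(\mu\|W|P)+KI(P,\mu)\leq\sum_xP(x)\varphi_x.
\end{equation}
The divergence $D(r\|V_x)$ is convex and continuous in $r$. By the minimax theorem, a single $r$ satisfies $\lambda D(r\|V_x)\leq\varphi_x$ for all these $x$. Respond with $\nu_m=r$ for every $m$. Then $e^+(m)\leq KD(\mu_m\|q)$, and the mean of the right side is $KI(M;Y)=KG$.

\section{Proof of Lemma \ref{lem:strict}}
\label{app:strict}

We first extend the concavity lemma of \cite{glm} to non-uniform inputs, in a quantitative form. Let $\psi(\varepsilon)$ be a function of the crossover probability of a BSC, and let $\psi(W)$ be its average over the subchannels of $W$. If $\psi$ is concave as a function of the BSC capacity, then $\psi(V)\geq\psi(W)$ for every extremal pair. This follows from Jensen's inequality if $V$ is the BSC, and from the chord bound if $W$ is the BEC. Strict concavity gives strict inequality.

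Let $\psi$ be continuous on $[0,1]$, smooth in the interior and symmetric about $\frac12$, and write $\gamma(\ell)\triangleq d\psi/d\varepsilon$ with $\ell\triangleq\log\frac{1-\varepsilon}\varepsilon$. The derivative of $\psi$ with respect to the capacity is $-\gamma(\ell)/\ell$, and $\gamma(0)=0$. Thus $\psi$ is concave in the capacity if $\gamma''\geq0$ for $\ell>0$, and strictly so if $\gamma''>0$.

The second moment of the information density is $\psi_2=\varepsilon\log^2(2\varepsilon)+(1-\varepsilon)\log^2(2-2\varepsilon)$. For it, $\gamma=2\ell\log\cosh\frac\ell2-2\ell$ and
\begin{equation}
0<\gamma''=2\tanh\tfrac\ell2+\tfrac\ell2\cosh^{-2}\tfrac\ell2\leq3\tanh\tfrac\ell2.
\label{eq:psi2}
\end{equation}
The dispersions of an extremal pair therefore satisfy $\sigma_V^2-\sigma_W^2=\psi_2(V)-\psi_2(W)>0$.

For $\rho>-1$, $\alpha\triangleq\frac1{1+\rho}$ and an input law $a=(a_0,a_1)$, consider Gallager's function
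\begin{equation}
F(W)\triangleq\sum_y\bigl(a_0W_0(y)^\alpha+a_1W_1(y)^\alpha\bigr)^{1+\rho},
\end{equation}
which is also an average over subchannels. Put $\phi_\pm\triangleq a_0e^{\pm\alpha\ell/2}+a_1e^{\mp\alpha\ell/2}$. Differentiation gives $\gamma(\ell)=\chi(\ell)-\chi(-\ell)$, where $\chi(\ell)=a_1(a_0e^{\alpha\ell}+a_1)^\rho+a_0(a_0+a_1e^{\alpha\ell})^\rho$, and then
\begin{equation}
\gamma'(\ell)=2(1-\alpha)a_0a_1\cosh\tfrac\ell2\,\bigl(\phi_+^{\rho-1}+\phi_-^{\rho-1}\bigr).
\label{eq:gamma}
\end{equation}
Let $\rho>0$ and $a_0a_1>0$. If $\rho\geq1$, the last factor is even and convex, hence non-decreasing for $\ell>0$. If $\rho<1$, its logarithmic derivative is $-(1-\rho)\frac\alpha2$ times a weighted mean of the two numbers $\tanh(\frac{\alpha\ell}2\pm u)$, where $u=\frac12\log\frac{a_0}{a_1}$. The smaller number has the larger weight, so this mean is at most $\frac{\sinh\alpha\ell}{\cosh\alpha\ell+\cosh2u}\leq\tanh\frac\ell2$. In both cases $(\log\gamma')'\geq\frac{1-\alpha}2\tanh\frac\ell2$. Since $\gamma'(0)=4(1-\alpha)a_0a_1$, we obtain $\gamma''\geq2(1-\alpha)^2a_0a_1\tanh\frac\ell2$.

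By \eqref{eq:psi2}, the function $F-\frac23(1-\alpha)^2a_0a_1\psi_2$ is concave in the capacity. As $F(V)\leq1$,
\begin{equation}
\log\frac{F(V)}{F(W)}\geq F(V)-F(W)\geq\tfrac23(1-\alpha)^2a_0a_1(\sigma_V^2-\sigma_W^2).
\label{eq:gap}
\end{equation}

\emph{Positive $V$.} For any $P$ and $\mu$, with output law $q$, the inequalities of Jensen and H\"older give
\begin{equation}
D(\mu\|W|P)+\rho I(P,\mu)+(1+\rho)D(P\|a)=(1+\rho)\,\EE\log\frac{P(X)\mu(Y|X)}{a_XW_X(Y)^\alpha q(Y)^{1-\alpha}}\geq-\log F(W).
\label{eq:var}
\end{equation}
The same inequality for $V$ is an equality when
\begin{equation}
P(x)\nu(z|x)=\frac{a_xV_x(z)e^{\zeta_x(z)}}{F(V)},\qquad\zeta_x(z)\triangleq\rho\log\Bigl(a_x+a_{1-x}\Bigl(\frac{V_{1-x}(z)}{V_x(z)}\Bigr)^\alpha\Bigr).
\end{equation}
By continuity, every non-degenerate $P$ arises in this way from some $a$. Let $\Lambda\triangleq\max_z|\log\frac{V_0(z)}{V_1(z)}|$. Differentiating $\zeta_x$ in the log-likelihood ratio shows that $|\zeta_x|\leq(1-\alpha)\Lambda\min\{1,a_{1-x}e^\Lambda\}$. In particular $P(x)\leq e^{2\Lambda}a_x$. An exponential tilt by $\zeta_x$ has divergence at most $\frac12\max_z\zeta_x(z)^2$, so
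\begin{equation}
D(\nu\|V|P)\leq\tfrac12\Lambda^2e^{4\Lambda}(1-\alpha)^2a_0a_1.
\end{equation}
Together with \eqref{eq:gap} and \eqref{eq:var}, this gives, for every $\mu$,
\begin{equation}
D(\mu\|W|P)+\rho I(P,\mu)\geq\kappa_0D(\nu\|V|P)+\rho I(P,\nu),\qquad\kappa_0\triangleq1+\frac{4(\sigma_V^2-\sigma_W^2)}{3\Lambda^2e^{4\Lambda}}.
\end{equation}
Consequently
\begin{equation}
\Esp(R,P,W)\geq\sup_{\rho>0}\min_\nu\bigl\{\kappa_0D(\nu\|V|P)+\rho(I(P,\nu)-R)\bigr\}=\kappa_0\Esp(R,P,V),
\end{equation}
by the minimax theorem. Both exponents vanish for degenerate $P$. Thus $\kappa(V,W)\geq\kappa_0>1$, and Lemma \ref{lem:adm} applies.

\emph{$V$ with zero entries.} Here $W$ is the BEC. Let $w=C/\log2$ be its probability of no erasure. The channel $V$ is noiseless with probability $\theta w$ for some $\theta\in(0,1)$, and is otherwise a positive BIMS channel $V^\circ$ of positive capacity. Let $W^\circ$ be the BEC with the capacity of $V^\circ$. By the previous case, $(V^\circ,W^\circ)$ is $\lambda^\circ$-admissible for some $\lambda^\circ>1$.

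Given a tilt of $W$ with non-erasure probabilities $u_m$, flag an unerased output independently with probability $\theta$. This changes neither $c$ nor $I(M;Y)$. Conditioning on no flag turns $W$ into $W^\circ$, and the tilt into a tilt of $W^\circ$. Respond to a flag with the noiseless output of $V$, and otherwise use a response (R1) or (R2) for $(V^\circ,W^\circ)$. With $d$ the binary divergence and $c_1\triangleq d(\theta u_m\|\theta w)$, the chain rule gives
\begin{equation}
c=c_1+(1-\theta u_m)c^\circ,\qquad c'=c_1+(1-\theta u_m)c'^{\,\circ},\qquad G=\Pr[\text{no flag}]\,G^\circ.
\end{equation}
Convexity gives $c_1\leq\theta c$. Defining $\lambda>1$ by $1/\lambda=\theta+(1-\theta)/\lambda^\circ$, we get $e\leq\frac\lambda{\lambda^\circ}(1-\theta u_m)e^\circ$. Averaging over $m$ shows that (R1) and (R2) carry over to $(V,W)$.

\section{Proof of Lemma \ref{lem:kappa}}
\label{app:kappa}

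At $R=0$ and uniform $P$, the ratio of the two exponents is $d(1\|h_2(p))/d(\frac12\|p)=\kappa_C$. It remains to prove $\kappa(\bsc,\bec)\geq\kappa_C$.

Let $P$ be non-degenerate. A channel $\mu$ at finite divergence from the BEC erases input $x$ with some probability $u_x$. We may assume $u_x\geq h_2(p)$, since raising $u_x$ to that value increases neither the divergence nor the mutual information. Let $\nu$ flip input $x$ with probability $p_x\triangleq h_2^{-1}(u_x)\in[p,\frac12]$. It suffices to show that
\begin{equation}
\kappa_Cd(p_x\|p)\leq d(u_x\|h_2(p))\qquad\text{and}\qquad I(P,\nu)\leq I(P,\mu).
\end{equation}

\emph{Divergence.} Let $r(u)\triangleq h_2^{-1}(u)$ and $\varphi(u)\triangleq d(u\|h_2(p))-\kappa_Cd(r(u)\|p)$ on $[h_2(p),1]$. Both $\varphi$ and $\varphi'$ vanish at the left end, $\varphi(1)=0$, and
\begin{equation}
u(1-u)\varphi''(u)=1-\kappa_C\log\tfrac{1-p}p\cdot u(1-u)r''(u).
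\end{equation}
With $v\triangleq\frac12\log\frac{1-r}r$ we have $r''=\frac{(\log2)^2\cosh^2v}{2v^3}$, $u\log2=\int_v^\infty\frac{y\,dy}{\cosh^2y}$ and $(1-u)\log2=\int_0^v\frac{y\,dy}{\cosh^2y}$. Hence
\begin{equation}
u(1-u)r''(u)=\frac12\int_0^1\frac{y\,dy}{\cosh^2(vy)}\int_0^\infty\Bigl(1+\frac yv\Bigr)\frac{\cosh^2v}{\cosh^2(v+y)}\,dy.
\end{equation}
Both integrands decrease in $v$, so this expression increases in $u$. Thus $\varphi$ is first convex and then concave, and its boundary values force $\varphi\geq0$.

\emph{Mutual information.} Let $Y$ and $Z$ be the outputs of $\mu$ and $\nu$, and let $\pi(x|z)\in(0,1)$ be the posterior under $P\times\nu$. Define $\theta_x>0$ by $\sum_z\pi(x|z)^{1/\theta_x}=1$. Gibbs' inequality gives
\begin{equation}
H(X|Z)\geq\sum_xP(x)\theta_xh(p_x)=\sum_xP(x)u_x\log2^{\theta_x}.
\end{equation}
If $2^{-\theta_0}+2^{-\theta_1}\leq1$, the right side is at least $H(X|Y)$, by Gibbs' inequality applied to the posterior given an erasure. We now prove this condition.

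By symmetry, assume $\sum_z\pi(0|z)\leq1$, so that $\theta\triangleq\theta_0\geq1$. The two values of $\pi(0|z)$ are $y^\theta$ and $\bar y^\theta$ for some $y\leq\frac12$, where $\bar y=1-y$. Define $\beta\geq1$ by $(1-2^{-\theta})^\beta=\frac12$. The condition says that $1/\theta_1\leq\beta$, that is,
\begin{equation}
\Phi(y)\triangleq1-(1-y^\theta)^\beta-(1-\bar y^\theta)^\beta\geq0.
\end{equation}
We have $\Phi(0)=\Phi(\frac12)=0$. With $\ell=\log(\bar y/y)$, the derivative $\Phi'(y)$ has the sign of
\begin{equation}
k(\ell)\triangleq(\beta-1)\log\frac{1-y^\theta}{1-\bar y^\theta}-(\theta-1)\ell.
\end{equation}
Let $j(y)\triangleq\frac{1-y}{1-y^\theta}$. Then $k'(\ell)=(\beta-1)\theta\bigl(j(y)+j(\bar y)-1\bigr)-(\theta-1)$, and on $(0,1)$
\begin{equation}
j''(y)=\frac{\theta y^{\theta-2}}{(1-y^\theta)^3}\bigl[\theta(1-y)(1+y^\theta)-(1+y)(1-y^\theta)\bigr]\geq0,
\end{equation}
because $\theta\tanh v\geq\tanh\theta v$ for $v=-\frac12\log y$. Therefore $j(y)+j(\bar y)$ is non-decreasing in $\ell\geq0$, and $k$ is convex with $k(0)=0$. It follows that $\Phi$ is first non-decreasing and then non-increasing on $[0,\frac12]$, so $\Phi\geq0$.

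\section{Proof of Theorem \ref{th:cross}}
\label{app:cross}

It suffices to treat an extremal pair $(V,W)$. By \eqref{eq:psi2}, $\sigma_V>\sigma_W>0$. Fix $\eta>0$ with $\frac{1+\eta}{\sigma_V}<\frac{1-\eta}{\sigma_W}$ and let $A=2/\eta$. If the claim failed for infinitely many $n$, it would fail along a sequence of rates $R_n$ with a limit $R$. We rule out each position of $R$.

\emph{Case $R<C$.} The optimal code for $V$ has exponentially small error probability. By \eqref{eq:bims}, the same code is strictly better over $W$ for large $n$.

\emph{Case $R=C$.} Let $\Delta=n|R_n-C|$, so that $A\log n\leq\Delta=o(n)$. Let $i_n$ be the information density of $n$ channel uses with equiprobable inputs. By symmetry, its law is the same for every input word. Feinstein's bound and the information-spectrum converse (see \cite{ppv}) state that, for either channel,
\begin{equation}
\Pr[i_n\leq nR_n-\eta\Delta]-e^{-\eta\Delta}\leq P_e^*\leq\Pr[i_n\leq nR_n+\eta\Delta]+e^{-\eta\Delta}.
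\end{equation}
Let $\mathsf Q$ be the Gaussian tail function. By Cram\'er's theorem \cite[Ch.\ VIII]{petrov}, a sum of $n$ bounded i.i.d.\ variables deviates from its mean in a given direction by more than $x$ standard deviations with probability $\mathsf Q(x)\exp O\bigl(\frac{1+x^3}{\sqrt n}\bigr)$, for $0\leq x=o(\sqrt n)$.

Let $p_V$ and $p_W$ stand for $P_e^*$ if $R_n<C$, and for $1-P_e^*$ if $R_n>C$. Put $x=\frac{(1+\eta)\Delta}{\sigma_V\sqrt n}$ and $x'=\frac{(1-\eta)\Delta}{\sigma_W\sqrt n}$. Since $x'^2=o(\Delta)$, we have $e^{-\eta\Delta}=O(\mathsf Q(x')/n)$. In both situations, then,
\begin{equation}
\log\frac{p_W}{p_V}\leq\log\frac{\mathsf Q(x')}{\mathsf Q(x)}+O\Bigl(\frac{1+x^3}{\sqrt n}\Bigr).
\end{equation}
The ratio $x'/x$ is a constant larger than one, so the first term is at most $-c(x+x^2)$ for some $c>0$. The second is $o(x+x^2)$, because $x\sqrt n\to\infty$ and $x=o(\sqrt n)$. Hence $p_W<p_V$ for large $n$, which is the claim on both sides of $C$.

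\emph{Case $R>C$.} By the theorems of Arimoto \cite{arimoto} and of Dueck and K\"orner \cite{dk}, the best average probability of correct decoding has exponent $\max_{-1\leq\rho\leq0}\{-\log F-\rho R\}>0$. Here $F$ is evaluated at $a_0=a_1=\frac12$, and by continuity at $\rho=-1$.

The probability $1-P_e^*$ has the same exponent. To see this, take a code whose $J$ messages are decoded correctly with probabilities $q_1\geq\dots\geq q_J$, of mean $\bar q$. Some $j$ has $jq_j\geq J\bar q/(1+\log J)$. Assign each of the first $j$ words to at most $\lceil J/j\rceil$ messages, and guess uniformly among the messages of the decoded word. Every message is then recovered with probability at least $\bar q/(2+2\log J)$.

For $-1<\rho<0$, \eqref{eq:gamma} reads $\gamma'=(1-\alpha)\cosh\frac\ell2\,(\cosh\frac{\alpha\ell}2)^{\rho-1}$, which is strictly increasing in $\ell>0$ because $\alpha>1$. At $\rho=-1$ we have $F=2(1-\varepsilon)$, whose derivative $2/\ell$ with respect to the capacity is strictly decreasing. So $F$ is strictly concave in the capacity, and $F(V)>F(W)$ for all $\rho\in[-1,0)$. The maximum for $V$ is attained at such a $\rho$. The exponent of $W$ is therefore strictly larger, and $P_e^*(n,R_n,W)>P_e^*(n,R_n,V)$ for large $n$.

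\end{document}
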